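# Sharp Degree Thresholds for Stochastic Approximation in Hermite Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**

The USA algorithm of Crépey, Fort, Gobet and Stazhynski computes the chaos expansion of a stochastic approximation limit that depends on an uncertain parameter. Its convergence theorem requires bounded basis functions, which excludes the Hermite basis. We determine how far the theorem extends to this basis, for one Gaussian parameter, step sizes $\gamma_k\asymp k^{-a}$ with $0<a<1$, batch sizes $M_k\asymp k^p$, and degrees $m_k=O(M_k/\gamma_k)$. Let $\rho=\limsup_k m_k/\log(M_k/\gamma_k)$.

If $\rho<1/2$, the algorithm converges in mean for all coercive problems of linear growth. It converges almost surely under additional conditions on the step sizes and the truncation error. If $\rho>1/2$, its iterates are almost surely unbounded for a scalar affine problem in this class. For mean-square convergence, with a target in $L^4$, the threshold is $1/\log 9$. When the degree grows like a power of $k$, the iterates almost surely exceed every power of $k$ infinitely often, even for least-squares regression on pure noise.

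KEYWORDS: stochastic approximation, Hermite chaos, uncertainty quantification, hypercontractivity, products of random matrices.

MSC: 62L20, 60F15, 42C05, 41A10.

## 1 Introduction

Stochastic approximation (SA) finds zeros of a function given as an expectation. When the model contains an uncertain parameter $\theta$ with law $\pi$, the zero is a function $\phi^\star(\theta)$. Crépey, Fort, Gobet and Stazhynski [CFGS17] proposed to compute its coefficients on an orthonormal basis $\{B_i\}$ of $L^2(\pi)$ by one recursion in growing dimension, the USA algorithm. Iteration $k$ updates the coefficients of index at most $m_k$, using $M_k$ draws and a step $\gamma_k$. Their theorem gives almost sure convergence and a uniform mean-square bound. Among its hypotheses is
$$\sum_k\gamma_k^2\frac{Q_{m_k}}{M_k}<\infty,\qquad Q_m:=\sup_\theta\sum_{i\le m}B_i(\theta)^2. \tag{1.1}$$
For trigonometric and Jacobi bases, this lets $m_k$ grow like a power of $k$.

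For a Gaussian parameter and Hermite polynomials, the original chaos expansion, $Q_m=\infty$ for every $m\ge1$. One might hope to replace the supremum in (1.1) by the $\pi$-average, which is $m+1$. We show that no polynomial in $m$ can replace it. Set $n_k:=M_k/\gamma_k$. To exponential order, convergence for all coercive problems requires $n_k\ge e^{2m_k}$, and a mean-square bound requires $n_k\ge 9^{m_k}$. Both constants are optimal.

The first constant has a simple meaning. While the step sizes add up to one, the algorithm sees about $n_k$ values of $\theta$, and these reach out to $\sqrt{2\log n_k}$. Polynomials of degree $m$ can carry their $L^2(\pi)$ mass out to $2\sqrt m$. The threshold is the point where the two ranges coincide.

### 1.1 Literature Background

**SA in Growing Dimension.** The closest work is [CFGS17]. McMeel and Parpas [MP26] prove non-asymptotic bounds for gradient versions of the method. They also require $Q_m<\infty$ and note that this excludes Hermite polynomials. The sieve estimator of Zhang and Simon [ZS22] is analyzed for uniformly bounded bases. We know of no earlier convergence or divergence theorem for the USA algorithm in the Hermite basis.

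**Least Squares on Unbounded Domains.** The quantity $Q_m$ also governs batch least squares [CDL13]. Under Gaussian sampling, Tang and Zhou [TZ14] report severe numerical instability, and Hampton and Doostan [HD15] obtain coherence bounds that are exponential in the degree. Weighted sampling removes the difficulty for batch estimators [CM17]. These results concern a single design matrix. They do not decide the behavior of a long product of random matrices whose mean is contracting.

**Random Matrix Products.** Moment stability and pathwise stability of a linear recursion can differ; this goes back at least to Kesten [Kes73]. In our setting a single extreme draw multiplies the error by at most a power of $k$, whereas the drift contracts at the stretched exponential rate $\exp(-ck^{1-a})$. We therefore have to chain many amplifications and prevent the other draws from cancelling them. One of our three constructions uses the subharmonicity method of Herman [Her83] and of Craig and Simon [CS83].

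### 1.2 Contributions and Outline of the Paper

Under the assumptions of Section 3.1, with $\rho=\limsup m_k/\log n_k$:

- We prove convergence in mean for $\rho<1/2$, and almost sure convergence under two further conditions.
- For $\rho>1/2$, we construct a scalar problem with almost surely unbounded iterates. If also $\rho<\infty$, we construct a planar problem for which convergence in probability fails.
- For $\rho=\infty$, we prove that ordinary least-squares regression has superpolynomial excursions, whatever its target.
- We find the threshold for each moment of order $r\in(1,2]$, for targets in $L^{2r}(\pi)$.

Section 2 sets up the problem and Section 3 states the results. Sections 4 to 6 contain the proofs.

## 2 Problem Formulation in the Hermite Basis

### 2.1 The USA Algorithm

Let $\pi$ be the standard Gaussian law on $\mathbb R$, with density $w$, and let $B_i$ be the orthonormal Hermite polynomials. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\pi)$, and $\|\cdot\|_s$ for the norm of $L^s(\pi)$. Let $P_m$ be the orthogonal projection on the space $\mathcal P_m$ of polynomials of degree at most $m$. Set
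$$K^m_\theta:=\sum_{i\le m}B_i(\theta)B_i,\qquad\text{so that}\quad\langle K_\theta^m,f\rangle=f(\theta)\ \text{ for } f\in\mathcal P_m .$$
We omit $m$ when it is clear. The operator $f\mapsto\langle K,f\rangle K$ is denoted by $K\otimes K$.

A problem consists of a measurable $\mathbb R^q$-valued function $H$ and a transition kernel $\mu$. The target $\phi^\star$ solves
$$h(\phi^\star(\theta),\theta)=0,\qquad h(z,\theta):=\int H(z,v,\theta)\,\mu(\theta,dv).$$
Given a deterministic $\phi^0\in\mathcal P_{m_1}$ and i.i.d. pairs $(\theta_k^s,V_k^s)$ with law $\pi(d\theta)\mu(\theta,dv)$, the USA algorithm without projection is
$$\phi^k=\phi^{k-1}-\frac1{n_k}\sum_{s=1}^{M_k}H\big(\phi^{k-1}(\theta_k^s),V_k^s,\theta_k^s\big)\,K^{m_k}_{\theta_k^s}. \tag{2.1}$$
The squared truncation error is $q_m:=\|\phi^\star-P_m\phi^\star\|^2$.

### 2.2 Three Facts on Hermite Polynomials

Gaussian hypercontractivity [Jan97, Chapter 5] gives
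$$\|f\|_s\le(s-1)^{m/2}\|f\|\qquad(f\in\mathcal P_m,\ s\ge2). \tag{2.2}$$
By Minkowski's inequality this also holds for polynomials with values in a Euclidean space. In particular it applies to $\theta\mapsto K^m_\theta$, for which $\int\|K^m_\theta\|^2\pi(d\theta)=m+1$.

The classical estimates of the Christoffel function [LL92, Theorem 1.1] state that, for $m\ge1$ and $\epsilon\in(0,2)$,
$$\|K_\theta^m\|^2w(\theta)\le C\sqrt m\quad(\theta\in\mathbb R),\qquad \|K_\theta^m\|^2w(\theta)\ge c_\epsilon\sqrt m\quad(|\theta|\le(2-\epsilon)\sqrt m). \tag{2.3}$$

Finally, define $\mathsf N$ on $\mathcal P_m$ by $\mathsf NB_{i-1}=\sqrt iB_i$ for $1\le i\le m$ and $\mathsf NB_m=0$. Since $B_i'=\sqrt iB_{i-1}$,
$$K^m_{\theta+u}=e^{u\mathsf N}K^m_\theta,\qquad\|\mathsf N\|=\sqrt m. \tag{2.4}$$

## 3 The USA Algorithm Tolerates Only Logarithmic Degrees

### 3.1 Assumptions

**A1.** *We have $\gamma_k\asymp k^{-a}$ and $M_k\asymp k^p$, with $0<a<1$ and $p\ge0$. The positive integers $m_k$ are nondecreasing, tend to infinity, and satisfy $m_k=O(n_k)$.*

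Since $Q_m\ge m+1$, condition (1.1) forces $m_k=O(n_k)$ for such sequences in any basis. We set
$$\alpha:=a+p,\qquad \rho:=\limsup_{k\to\infty}\frac{m_k}{\log n_k}\in[0,\infty],$$
so that $n_k\asymp k^\alpha$.

**A2.** *There are $\phi^\star\in L^2(\pi;\mathbb R^q)$ and $c_h,C_h>0$ such that, for all $z$ and $\theta$, with $x=z-\phi^\star(\theta)$,*
$$x\cdot h(z,\theta)\ge c_h|x|^2,\qquad|h(z,\theta)|\le C_h|x|,\qquad\int|H(z,v,\theta)|^2\mu(\theta,dv)\le C_h(1+|x|^2).$$

### 3.2 Test Problems

Our counterexamples have the form
$$H=W\,(z-\phi^\star(\theta))-v, \tag{3.1}$$
where $\phi^\star\in L^2(\pi)$ is arbitrary and $v$ is a real standard Gaussian variable. Below, $\theta$, $\omega$ and $v$ are independent.

**Problem 1 (regression).** $q=1$ and $W=1$.

**Problem 2.** $q=1$ and $W=1+\sigma\omega1_S(\theta)$, where $\sigma\ge0$, $S$ is a Borel set, and $\omega$ is a uniform random sign.

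**Problem 3.** $q=2$, with $\mathbb R^2$ identified with $\mathbb C$, and $W=\lambda+\omega$, where $\operatorname{Re}\lambda>0$ and $\omega$ is uniform on the unit circle.

All three satisfy A2. For $\phi^\star=0$ and under A1, they satisfy all the hypotheses H1–H6 of [CFGS17] except (1.1).

### 3.3 Main Results

For $r\in(1,2]$, let
$$\rho_r:=\frac{r-1}{r\log(2r-1)}.$$
Thus $\rho_r\to1/2$ as $r\downarrow1$, and $\rho_2=1/\log9\approx0.455$.

**Theorem 1 (Convergence).** *Assume A1 and A2.*

*(i) If $\rho<1/2$, then $\mathbb E\|\phi^k-\phi^\star\|\to0$. If in addition $3a+p\ge2$ and $\sum_k\gamma_k\sqrt{q_{m_k}}<\infty$, then $\|\phi^k-\phi^\star\|\to0$ a.s.*

*(ii) If $r\in(1,2]$, $\rho<\rho_r$ and $\phi^\star\in L^{2r}(\pi)$, then $\mathbb E\|\phi^k-\phi^\star\|^r\to0$.*

The series condition in (i) follows, by the Cauchy–Schwarz inequality, from the second and fourth conditions in H2 of [CFGS17].

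**Theorem 2 (Divergence).** *Assume A1, and let $D>0$.*

*(i) If $\rho>1/2$, there are $\sigma$ and $S$ such that, for Problem 2,*
$$\limsup_{k\to\infty}k^{-D}\|\phi^k\|=\infty\quad\text{a.s.} \tag{3.2}$$

*(ii) There is a finite $\bar\rho(a,p,D)$ such that (3.2) holds for Problem 1 whenever $\rho>\bar\rho$. If $\rho=\infty$, for instance if $m_k\asymp k^b$ with $0<b\le\alpha$, then Problem 1 satisfies (3.2) for every $D$, and $\sup_k\mathbb E\|\phi^k\|^r=\infty$ for every $r>0$.*

*(iii) If $1/2<\rho<\infty$, there are $\lambda$ with $\operatorname{Re}\lambda>0$ and $c>0$ such that, for Problem 3,*
$$\limsup_{k\to\infty}\ \mathbb P\Big(\|\phi^k\|\ge\exp\big(ck^{1-a}/\log k\big)\Big)>0 .$$

**Theorem 3 (Moments).** *Assume A1. If $r\in(1,2]$ and $\rho>\rho_r$, then $\sup_k\mathbb E\|\phi^k-\phi^\star\|^r=\infty$ for Problem 1.*

These results limit the accuracy that the algorithm can reach.

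**Corollary 4.** *Suppose that sequences satisfying A1 keep the iterates a.s. bounded for every scalar problem satisfying A2. Let $N_k=\sum_{j\le k}M_j$ be the total number of draws. Then, for every target and all large $k$,*
$$\|\phi^k-\phi^\star\|^2\ge q_{\lfloor\frac12\log N_k\rfloor}.$$
*In particular, if $q_m\ge cm^{-\delta}$, the squared error is at least $c'(\log N_k)^{-\delta}$.*

*Proof.* Theorem 2(i) gives $\rho\le1/2$. Since $N_k\asymp k^{1+p}$ and $\alpha<1+p$, eventually $m_k\le\frac12\log N_k$. Finally, $\phi^k\in\mathcal P_{m_k}$. □

**Remark 3.1.** Projection on a ball, as in Case 2 of [CFGS17], does not restore almost sure convergence. In the situations of Theorem 2(i)–(ii), iterates projected on a ball centered at the origin a.s. lie on its boundary infinitely often. This is proved in Section 5.1.

**Remark 3.2.** We do not treat $a=1$, several parameters, or equality in the thresholds. The constant $1/2$ is sharp for the class A2. We do not identify the almost sure threshold of Problem 1 alone, nor decide whether that problem converges in probability when $\rho>1/2$.

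## 4 Proof of Theorem 1

Fix $r\in(1,2]$, and define
$$b_k^2:=\sup_{j\ge k}\Big(q_{m_j}+\frac{m_j+1}{n_j}\Big),\qquad\Psi_b(x):=(b^2+\|x\|^2)^{r/2},\qquad Y_k:=\Psi_{b_k}(\phi^k-\phi^\star).$$
Since $\rho<\infty$, we have $b_k^2\le q_{m_k}+Ck^{-\alpha}\log k$ for $k\geq 2$, so $b_k\downarrow0$.

The Hessian of $\Psi_b$ has norm at most $rb^{r-2}$. Also, $\Psi_b(x)$ is the $r$-th power of the Hilbert norm of $(b,x)$, so its gradient is $(r-1)$-Hölder uniformly in $b$. Hence
$$\Psi_b(x+\xi)\le\Psi_b(x)+\langle\nabla\Psi_b(x),\xi\rangle+C\min\big(b^{r-2}\|\xi\|^2,\|\xi\|^r\big). \tag{4.1}$$

### 4.1 A One-Step Inequality

Let $\mathbb E_{k-1}$ denote expectation given the first $k-1$ iterations. Drop the index $k$ from $\gamma,M,n,m,b$, and put
$$x=\phi^{k-1}-\phi^\star,\qquad g=h(\phi^{k-1}(\cdot),\cdot),\qquad\bar x=x-\gamma P_mg .$$
Since $\|x-P_mx\|^2=q_m$, A2 gives $\langle x,P_mg\rangle\ge c_h\|x\|^2-C_h\sqrt{q_m}\|x\|$. For large $k$, it follows that $\|\bar x\|^2\le(1-c_h\gamma)\|x\|^2+C\gamma q_m$. Concavity of $u\mapsto u^{r/2}$ then yields
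$$\Psi_b(\bar x)\le(1-c_h\gamma/2)\Psi_b(x)+C\gamma b^r. \tag{4.2}$$

Let $\xi^s$ be the $s$-th summand in (2.1). Then
$$\phi^k-\phi^\star=\bar x-n^{-1}\sum_s(\xi^s-\mathbb E_{k-1}\xi^s).$$
Split each $\xi^s$ as $\xi'+\xi''$, where $\xi'=\xi^s1_{\{|x(\theta_k^s)|\le1\}}$. By A2 and Jensen's inequality,
$$\mathbb E_{k-1}\|\xi'\|^2\le C(m+1),\qquad\mathbb E_{k-1}\|\xi''\|^r\le C\mathcal I,\qquad\mathcal I:=\int|x(\theta)|^r\|K_\theta\|^r\pi(d\theta).$$

Add the $M$ centered summands one at a time and apply (4.1). The linear terms have mean zero. The remainder function $\psi(u)=\min(b^{r-2}u^2,u^r)$ satisfies $\psi(u+u')\le4\psi(u)+4\psi(u')$. We may therefore use its quadratic bound on the centered part of $\xi'$, and its other bound on the centered part of $\xi''$. With (4.2) and $(m+1)/n\le b^2$, we obtain
$$\mathbb E_{k-1}Y_k\le(1-c_h\gamma/2)Y_{k-1}+C\gamma b^r+C\gamma\,n^{1-r}\mathcal I. \tag{4.3}$$

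### 4.2 Conclusion

**Part (i).** For $r<2$, Hölder's inequality and (2.2) with $s=2r/(2-r)$ give
$$\mathcal I\le\|x\|^r(m+1)^{r/2}\Big(\frac{3r-2}{2-r}\Big)^{rm/2}.$$
As $r\downarrow1$, we have $\frac r2\log\frac{3r-2}{2-r}\sim2(r-1)$. Since $\rho<1/2$, we can fix $r>1$ such that $n^{1-r}\mathcal I\le\epsilon_k\|x\|^r$, with deterministic $\epsilon_k\to0$. For large $k$, (4.3) becomes
$$\mathbb E_{k-1}Y_k\le(1-c_h\gamma_k/4)Y_{k-1}+C\gamma_kb_k^r .$$
The same estimates, without the contraction, show that $\mathbb EY_k<\infty$ for the earlier $k$. Since $\sum\gamma_k=\infty$ and $b_k\to0$, we get $\mathbb EY_k\to0$.

Under the additional conditions, $a+r\alpha/2>1$, and hence $\sum\gamma_kb_k^r<\infty$. The Robbins–Siegmund theorem [RS71] shows that a.s. $Y_k$ converges and $\sum\gamma_kY_{k-1}<\infty$. The limit is therefore zero.

**Part (ii).** Applying (2.2) to $\phi^{k-1}$ gives
$$\|x\|_{2r}\le(2r-1)^{m/2}(\|x\|+\|\phi^\star\|)+\|\phi^\star\|_{2r}.$$
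By the Cauchy–Schwarz inequality and (2.2),
$$\mathcal I\le C(1+\|x\|^r)(m+1)^{r/2}(2r-1)^{rm}.$$
As $\rho<\rho_r$, we have $n^{1-r}\mathcal I\le\epsilon_k(1+\|x\|^r)$ with $\epsilon_k\to0$. Again (4.3) gives $\mathbb EY_k\to0$. □

## 5 Proof of Theorem 2

All estimates in this section and the next are for sufficiently large $k$.

### 5.1 Responses to the Additive Noise

For a problem of the form (3.1), call the family $(\theta_j^s,W_j^s)$ the *design*. Define
$$A_j:=\mathrm{Id}-\frac1{n_j}\sum_sW_j^s\,K^{m_j}_{\theta_j^s}\otimes K^{m_j}_{\theta_j^s},\qquad\Phi_{j,l}:=A_l\cdots A_{j+1},\qquad\Phi_{l,l}:=\mathrm{Id}.$$
The vectors $\Phi_{j,l}K^{m_j}_{\theta_j^s}$ are the *responses*. Telescoping gives
$$\Phi_{j,l}f=f-\sum_{i=j+1}^l\frac1{n_i}\sum_sW_i^s\langle K^{m_i}_{\theta_i^s},f\rangle\,\Phi_{i,l}K^{m_i}_{\theta_i^s}. \tag{5.1}$$

The recursion (2.1) is affine, so
$$\phi^l=n_j^{-1}v_j^s\,\Phi_{j,l}K^{m_j}_{\theta_j^s}+\psi, \tag{5.2}$$
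where $\psi$ does not involve $v_j^s$. The Gaussian density is less than $1/2$. Hence, for a nonzero response and $\eta>0$,
$$\mathbb P\Big(\|\phi^l\|\le\eta\,n_j^{-1}\|\Phi_{j,l}K^{m_j}_{\theta_j^s}\|\ \Big|\ \text{design}\Big)\le\eta. \tag{5.3}$$

For an interval $I$ of iterations, let $R_I$ be the largest norm of a response with $j\le l$ in $I$. Disjoint intervals give independent variables. Suppose that
$$\mathbb P(R_{[k,2k]}\ge k^D)\to1\quad\text{along a subsequence.} \tag{5.4}$$
Apply (5.3) to a maximal response, which is selected by the design alone. Along the subsequence, we get
$$\mathbb P\Big(\max_{k\le l\le2k}\|\phi^l\|\ge k^{D-\alpha-1}\Big)\to1 .$$
These events therefore occur infinitely often a.s. Moreover, for such $k$, some $l\in[k,2k]$ satisfies $\mathbb E\|\phi^l\|^r\ge k^{r(D-\alpha-1)}/(2k+2)$. Since $D$ is arbitrary, **parts (i) and (ii) reduce to (5.4)**.

This argument allows any starting value at time $k-1$ that is determined by the past. Start from the projected iterate at that time. The projected and unprojected recursions agree until the first exit from the ball, and the projected iterate then lies on the boundary. This proves Remark 3.1.

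### 5.2 Proof of Part (ii)

Here $W=1$. We insert a few points into a rarely visited interval. An inclusion–exclusion identity will show that some subset of the insertions produces a large response.

Set $\varepsilon=(1-a)/2$. We choose large constants $J$, $\kappa$, $\beta$, in this order, depending only on $(a,p,D)$. We take $J$ to be an integer with $\varepsilon J\ge D+1$, and we require $\beta\ge\max(\kappa^2,3\kappa)$. In this subsection, an exponent denoted by $C$ depends only on $(a,p,D)$, and not on $\kappa$ or $\beta$.

Take $\bar\rho=\beta/\alpha$. If $\rho>\bar\rho$, infinitely many $k$ satisfy $m_k\ge\beta\log k$. Fix such a $k$. Divide $[k,2k]$ into *windows* of $\lceil k^{1-\varepsilon}\rceil$ iterations, and group these into *trials* of $J+1$ consecutive windows, discarding any remainder. Each window contains $\asymp k^{\alpha+\varepsilon}$ draws, and there are $\asymp k^\varepsilon$ trials.

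Since $m_{2k}=O(k^\alpha)$, the degree more than doubles in at most $O(\log k)$ trials. By independence, it suffices to prove, uniformly over the remaining trials $I$, that
$$\mathbb P(R_I\ge k^D)\ge c\,k^{-\varepsilon/2}. \tag{5.5}$$
Fix such a trial. Its degrees lie in $[m,2m]$, where $m\ge\beta\log k$.

**Step 1: a rare interval and a polynomial concentrated on it.** Put
$$\Lambda=\kappa\log k,\qquad\ell=\Lambda/\sqrt m\le\sqrt{\log k},\qquad\delta^2=\Lambda/m\le1/3 .$$
Since $\pi([-\ell,\ell])\ge ck^{-\alpha/2}$, there is $t>0$ such that $Z=[t-\ell,t+\ell]$ satisfies $\pi(Z)=k^{-\alpha-\varepsilon}$. The Gaussian tail bound gives $Z\subset[-L,L]$, where $L=C_1\sqrt{\log k}$ and $C_1=2+\sqrt{2\alpha+2}$. Using (2.3) for the first estimate, we have
$$\|K^{m_j}_\theta\|\le k^C\quad(|\theta|\le L,\ j\in I),\qquad\frac{\max_Zw}{\min_Zw}\le e^{2\ell L}\le k^{2C_1\kappa/\sqrt\beta}. \tag{5.6}$$

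Let $g$ be the density of $\mathcal N(t,\delta^2)$, and set $y=P_m\sqrt{g/w}$. The function $\sqrt{g/w}$ has norm one, and $\int_{Z^c}g\le2e^{-\Lambda/2}$. Lemma A.1 in the appendix therefore gives
$$1-\eta\le\|y\|\le1,\qquad\|y1_{Z^c}\|\le\eta,\qquad\text{where }\eta:=k^{C-\kappa/4}. \tag{5.7}$$

**Step 2: a coupling.** Number the windows $0,\dots,J$. Let $\mathcal D$ be a design on $I$ whose points are i.i.d. with law $\pi(\cdot|Z^c)$. Independently, select one draw uniformly in each window $i$. Call its iteration $j_i$ and its value $\vartheta_i$. Let $\zeta_0,\dots,\zeta_J$ be further independent variables with law $\pi(\cdot|Z)$.

For $E\subset\{1,\dots,J\}$, obtain $\mathcal D^E$ from $\mathcal D$ by replacing $\vartheta_i$ with $\zeta_i$ for every $i\in E\cup\{0\}$. Each of $\mathcal D$ and $\mathcal D^E$ has the law of the true design conditioned on a prescribed number, zero or one, of points of $Z$ in each window. The expected number of such points per window is $\asymp1$, so every conditioning event has probability at least $c>0$. Thus
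$$\mathbb P(R_I\ge k^D)\ge c\max\Big\{\mathbb P(R_I(\mathcal D)\ge k^D),\ \max_E\mathbb P(R_I(\mathcal D^E)\ge k^D)\Big\}. \tag{5.8}$$

If $\mathbb P(R_I(\mathcal D)\ge k^D)\ge1/2$, then (5.5) follows. Otherwise, with probability at least $1/4$,
$$R_I(\mathcal D)<k^D,\qquad\mathcal D\subset[-L,L],\qquad\sum_{\theta\in\mathcal D}|y(\theta)|\le k^{\alpha+1}\eta. \tag{5.9}$$
Indeed, the second condition fails with probability $o(1)$ by a union bound. The third fails with probability $o(1)$ by (5.7) and Markov's inequality.

Fix a design satisfying (5.9), and fix the selected draws. By (5.1) and (5.6), the operators $U_i:=\Phi_{j_{i-1},j_i-1}(\mathcal D)$ satisfy
$$\|U_i\|\le k^C,\qquad\|U_iy-y\|\le k^C\eta. \tag{5.10}$$

**Step 3: inclusion–exclusion.** The replacement in window $i$ changes $A_{j_i}$ to $A_{j_i}-\Delta_i$, where
$$\Delta_i=n_{j_i}^{-1}\big(K_{\zeta_i}\otimes K_{\zeta_i}-K_{\vartheta_i}\otimes K_{\vartheta_i}\big).$$
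Kernels attached to window $i$ have degree $m_{j_i}$. The product of the $A_j$ is linear in each factor, so
$$\sum_E(-1)^{|E|}\Phi_{j_0,j_J}(\mathcal D^E)K_{\zeta_0}=\Delta_JU_J\cdots\Delta_1U_1K_{\zeta_0}=:X(\zeta_0,\dots,\zeta_J).$$
Each term on the left is, up to sign, a response. Hence
$$\max_ER_I(\mathcal D^E)\ge2^{-J}\|X\|. \tag{5.11}$$

Now average over the $\zeta_i$ only. Since $\int_Zy(\theta)K^{m'}_\theta\pi(d\theta)=P_{m'}(y1_Z)$, estimates (5.6), (5.7) and (5.9) give
$$\mathbb E_\zeta[y(\zeta_0)K_{\zeta_0}]=\frac y{\pi(Z)}+O(k^C\eta),\qquad\mathbb E_\zeta[\Delta_i]\,y=T_iy+O(k^C\eta).$$
Here $T_i=1/(n_{j_i}\pi(Z))\asymp k^\varepsilon$, and errors are measured in $L^2(\pi)$. We also have $\|\Delta_i\|\le k^C$. By independence and (5.10),
$$\mathbb E_\zeta[y(\zeta_0)X]=\frac{T_1\cdots T_J}{\pi(Z)}\,y+O(k^{C(J+1)}\eta).$$
Choose $\kappa$ so that the last term tends to zero. Since $\mathbb E_\zeta|y(\zeta_0)|\le1/\pi(Z)$, we obtain
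$$\max_{Z^{J+1}}\|X\|\ge ck^{\varepsilon J}\ge ck^{D+1}. \tag{5.12}$$

**Step 4: from a maximum to a probability.** Let $d=\lceil\log^2k\rceil$. Replace each $K_{\zeta_i}$ in $X$ by its Taylor polynomial of degree $d$ at $t$. By (2.4), the error in each kernel on $Z$ is at most $k^C\sum_{i>d}(\sqrt2\Lambda)^i/i!$. This is smaller than every negative power of $k$. We obtain a polynomial map $\tilde X$, of degree at most $2d$ in each variable, with $\|X-\tilde X\|\le1$ on $Z^{J+1}$.

Let $\|\tilde X\|$ attain its maximum $\mathsf M$ over $Z^{J+1}$ at $\zeta^*$, and put $f=\tilde X(\zeta^*)/\mathsf M$. By Markov's inequality for polynomials, the partial derivatives of $\langle f,\tilde X\rangle$ are bounded on this cube by $4d^2\mathsf M/\ell$. Thus $\|\tilde X\|\ge\mathsf M/2$ at every point of the cube with
$$|\zeta_i-\zeta_i^*|\le\frac\ell{8d^2(J+1)}\quad\text{for all }i.$$
By (5.6), this event has probability at least
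$$\Big(\frac{k^{-2C_1\kappa/\sqrt\beta}}{16d^2(J+1)}\Big)^{J+1}.$$
Choose $\beta$ so that $2C_1\kappa(J+1)/\sqrt\beta\le\varepsilon/4$. The probability is then at least $k^{-\varepsilon/2}$.

On this event, (5.11) and (5.12) give $\max_ER_I(\mathcal D^E)\ge k^D$. There are only $2^J$ sets $E$, and (5.9) has probability at least $1/4$. Hence (5.8) yields (5.5). □

### 5.3 Proof of Part (i)

By part (ii), we may assume $1/2<\rho<\infty$. We first make a construction that is also used in part (iii).

**The critical interval.** Fix $\rho'\in(1/2,\rho)$, and consider the infinitely many $k$ with $m_k\ge\rho'\alpha\log k$. The degree takes $O(\log k)$ values on $[k,2k]$. So there is an interval $I_k\subset[k,2k]$ with
$$|I_k|\ge ck/\log k,\qquad m_j=m\ \text{ on }I_k,\qquad\rho'\alpha\log k\le m\le C\log k. \tag{5.13}$$

Given a constant $b\ge1$, define $t>0$ by $w(t)=\sqrt m/(bk^\alpha)$. Then $t^2\sim2\alpha\log k$, so $t\asymp\sqrt m$. Because $\rho'>1/2$, we have $t\le(2-\epsilon)\sqrt m$ for a fixed $\epsilon>0$. This is where the threshold enters. By (2.3),
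$$\|K_t\|^2\ge cbk^\alpha,\qquad\|K_\theta\|^2\le Cbk^\alpha\quad(|\theta|\le t), \tag{5.14}$$
with $c,C$ independent of $b$.

Set $Z=[t-1/(20\sqrt m),\,t]$ and $\mathbf e=K_t/\|K_t\|$. For fixed $b$, the Gaussian tail bound and (2.4) give
$$\pi(Z)\asymp k^{-\alpha},\qquad\pi(|\theta|>t)=O(k^{-\alpha}),\qquad\|K_\zeta-K_t\|\le\tfrac1{10}\|K_t\|\quad(\zeta\in Z). \tag{5.15}$$

**The problem.** Take $b=1$. Thin the sequence of $k$ so that $t\geq 1$ and $t$ at least doubles from each term to the next. Let $S$ be the union of the corresponding intervals $Z$. It does not depend on $\sigma$. The constants below do not depend on $\sigma$ either, provided that $k$ is large in terms of $\sigma$.

For the current $k$, call the points of $O=[-t,t]\setminus Z$ *ordinary*. We have $O\cap S\subset[0,t/2]$, and on this interval $\|K_\theta\|^2=o(k^\alpha)$ by (2.3). Hence
$$(1+\sigma^21_S(\theta))\|K_\theta\|^2\le Ck^\alpha\qquad(\theta\in O).$$
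If the points of iteration $j\in I_k$ are conditioned to be ordinary, it follows that, for $f\in\mathcal P_m$,
$$A_jf=f-\gamma_jGf+\xi,\qquad0\preceq G\preceq2\,\mathrm{Id},\qquad\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le C\gamma_j\|f\|^2,$$
where $G=\mathbb E[K_\theta\otimes K_\theta\mid\theta\in O]$.

Let $U$ be a product of at most $\lceil\tau k^a\rceil$ such independent factors, with $\tau\le1$. The second moments of the partial products applied to $f$ are at most $C\|f\|^2$. Summing the drifts and the orthogonal martingale increments gives
$$\mathbb E\|Uf-f\|^2\le C\tau\|f\|^2. \tag{5.16}$$

**One amplification.** Let
$$\mathcal C=\{f\in\mathcal P_m\setminus\{0\}:|\langle f,\mathbf e\rangle|\ge\|f\|/2\},$$
and fix $f\in\mathcal C$. Consider a window of $\lceil\tau k^a\rceil$ iterations in $I_k$. By (5.15), with probability at least $c(\tau)>0$, it contains exactly one point of $Z$ and all its other points are ordinary. Condition on this event, and on the index $(j,s)$, value $\zeta$ and sign $\omega$ of that draw.

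The product of the operators in the window is
$$U''\big(A'-\sigma\omega n_j^{-1}K_\zeta\otimes K_\zeta\big)U',$$
where $A'$ consists of the remaining terms of $A_j$. The operators $U',A',U''$ are independent. Both $U'$ and $U''$ satisfy (5.16), and $\mathbb E\|A'g\|^2\le C\|g\|^2$ for $g\in\mathcal P_m$, by (5.14) and the bound on ordinary points.

Fix $\tau$ small enough. By Chebyshev's inequality, with conditional probability at least $1/2$,
$$\|U'f-f\|\le\tfrac1{10}\|f\|,\qquad\|U''K_\zeta-K_t\|\le\tfrac15\|K_t\|,\qquad\|U''A'U'f\|\le C\|f\|.$$
On this event, $|\langle K_\zeta,U'f\rangle|\ge\|K_t\|\|f\|/4$. The image of $f$ therefore has the form $\nu(\mathbf e+u)$, where
$$|\nu|\ge c\sigma\|f\|,\qquad\|u\|\le\tfrac15+C/\sigma\le\tfrac13$$
for large $\sigma$.

We have shown that there are $c_0\in(0,1)$ and $c_1>0$, independent of $\sigma$, with the following property. With probability at least $c_0$, a window maps a given $f\in\mathcal C$ into $\mathcal C$ and multiplies its norm by at least $c_1\sigma$. On the same event, the response $U''K_\zeta$ belongs to $\mathcal C$ and has norm at least one.

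**Conclusion.** Use one window to create a response in $\mathcal C$, and the next $J$ windows to amplify it. Their union $I$ satisfies
$$\mathbb P\big(R_I\ge(c_1\sigma)^J\big)\ge c_0^{J+1}.$$
Take $J=\lceil\kappa\log k\rceil$, where $\kappa\log(1/c_0)=(1-a)/2$. Then take $\sigma$ so large that $\kappa\log(c_1\sigma)\ge D$. Each such trial succeeds with probability at least $ck^{-(1-a)/2}$. The interval $I_k$ contains at least $ck^{1-a}/\log^2k$ disjoint trials, and (5.4) follows. □

### 5.4 Proof of Part (iii)

Use (5.13)–(5.15), with $b$ so large that $\|K_t\|^2\ge4n_j$ on $I_k=[j_0,l]$. Put
$$T=\sum_{j_0<j\le l}\gamma_j\ge\frac{ck^{1-a}}{\log k},\qquad F_k(\lambda)=\frac1T\log^+\|\Phi_{j_0,l}\mathbf e\|.$$
We allow all complex $\lambda$ in $W=\lambda+\omega$. For fixed draws $(\theta,\omega)$, the vector $\Phi_{j_0,l}\mathbf e$ is a polynomial in $\lambda$. Hence $F_k$ is continuous and subharmonic.

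**Lower bound at $\lambda=0$.** Condition on the points $\theta_j^s$. The quantity $\langle\mathbf e,\Phi_{j_0,l}\mathbf e\rangle$ is a polynomial of degree at most one in each $\omega_j^s$. Jensen's formula gives $\mathbb E\log|x+\omega x'|=\log\max(|x|,|x'|)$. By induction on the number of variables, the mean logarithm of the modulus of this polynomial is at least the logarithm of the modulus of any coefficient.

Let $N$ be the number of iterations in $(j_0,l]$ that contain a point of $Z$. Select one such point from each, say $\zeta_1,\dots,\zeta_N$ at iterations $j_1<\dots<j_N$. By (5.15), the corresponding coefficient has modulus
$$\frac{|\langle\mathbf e,K_{\zeta_N}\rangle\langle K_{\zeta_N},K_{\zeta_{N-1}}\rangle\cdots\langle K_{\zeta_1},\mathbf e\rangle|}{n_{j_1}\cdots n_{j_N}}\ge3^N.$$
For $N=0$ we use the constant coefficient, which is one. Since $\mathbb EN\ge cT$, we get $\mathbb EF_k(0)\ge c_2>0$.

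**Upper bound for $|\lambda|\le1$.** Let $A_j^{\rm in}$ be $A_j$ with the terms $|\theta_j^s|>t$ removed. By (5.14), $\mathbb E\|A_j^{\rm in}f\|^2\le(1+C\gamma_j)\|f\|^2$ for $f\in\mathcal P_m$. For the removed terms, (2.3) gives
$$M_j\int_{|\theta|>t}\frac{\|K_\theta\|}{\sqrt{n_j}}\,\pi(d\theta)\le\frac{CM_jm^{1/4}\sqrt{w(t)}}{t\sqrt{n_j}}\le C\gamma_j .$$
Subadditivity of the square root now yields $\mathbb E\|A_jf\|^{1/2}\le(1+C\gamma_j)\|f\|^{1/2}$. Therefore $\mathbb E\|\Phi_{j_0,l}\mathbf e\|^{1/2}\le e^{CT}$, and $\mathbb P(F_k(\lambda)>2C+u)\le e^{-uT/2}$. In particular,
$$\sup_k\sup_{|\lambda|\le1}\mathbb EF_k(\lambda)^2<\infty. \tag{5.17}$$

**Choice of $\lambda$.** For small $\delta>0$, the annulus $\{\frac14-\delta<|\lambda-\frac14|<\frac12\}$ contains $0$ and lies in the unit disc. Let $\nu_\delta$ be its harmonic measure at $0$. Subharmonicity gives $c_2\le\int\mathbb EF_k\,d\nu_\delta$. The outer circle has mass
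$$\frac{\log\big(1/(1-4\delta)\big)}{\log\big(2/(1-4\delta)\big)},$$
which tends to zero with $\delta$. By (5.17), we can fix $\delta$ so that the inner circle contributes at least $c_2/2$ for every $k$ under consideration.

The reverse Fatou lemma gives a point $\lambda$ on the inner circle with $\limsup_k\mathbb EF_k(\lambda)>0$. It satisfies $\operatorname{Re}\lambda\ge\delta$. By (5.17) and the Paley–Zygmund inequality, there is $c_3>0$ such that, along a subsequence,
$$\mathbb P\big(\|\Phi_{j_0,l}\mathbf e\|\ge e^{c_3T}\big)\ge c_3 .$$

The sum $\sum_{j_0<j\le l}\sum_sn_j^{-1}|\mathbf e(\theta_j^s)|$ has mean at most $T$. So, by (5.1), with probability at least $c_3-1/T$, some response ending at $l$ has norm at least $(e^{c_3T}-1)/(2T^2)$. Applying (5.3) with $\eta=1/2$ completes the proof of Theorem 2. □

## 6 Proof of Theorem 3

By Theorem 2(ii), we may assume $\rho<\infty$. Choose $\rho'\in(\rho_r,\rho)$, and then $r'\in(1,r)$ with
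$$\rho'r\log(2r'-1)>r-1. \tag{6.1}$$
The construction of the intervals $I_k=[j_0,l]$ in (5.13) applies to this $\rho'$ as well.

**A set carrying a large moment.** We have $\int B_me^{u\theta}d\pi=u^me^{u^2/2}/\sqrt{m!}$. Apply Hölder's inequality with exponent $2r'$ on $B_m$, and take $u^2=(2r'-1)m$. Stirling's formula gives
$$\|B_m^2\|_{r'}\ge c(2r'-1)^m/\sqrt m .$$
On a probability space, $\|F\|_{r'}\le C\sup_{u>0}u\,\pi(|F|>u)^{1/r}$, because $r'<r$. Hence some level set $Z=\{B_m^2>u\}$ satisfies
$$u^r\pi(Z)\ge c(2r'-1)^{rm}m^{-r/2}.$$

Let $\nu\le1$ be the largest eigenvalue of $\int_ZK_\theta\otimes K_\theta\,\pi(d\theta)$ on $\mathcal P_m$, and let $y$ be a corresponding unit eigenvector. Testing on $B_m$ gives $\nu\ge u\pi(Z)$. By (6.1),
$$\Gamma:=\nu^r\big(k^\alpha\pi(Z)\big)^{1-r}\longrightarrow\infty .$$
Since $\nu\le1$, it follows that $k^\alpha\pi(Z)\to0$ and $\nu/(k^\alpha\pi(Z))\to\infty$.

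**Reduction to a scalar product.** Let $L_j$ be the number of points of iteration $j$ that lie in $Z$. The self-adjoint operator $\mathbb E[A_j|L_j]$ has eigenvector $y$, with eigenvalue
$$\chi_j=1-\frac1{n_j}\Big(\frac{L_j\nu}{\pi(Z)}+\frac{(M_j-L_j)(1-\nu)}{1-\pi(Z)}\Big).$$
The event $L_j=0$ has probability at least $1-\gamma_j$, and on it $\chi_j\ge1-2\gamma_j$. The event $L_j=1$ has probability at least $M_j\pi(Z)/2$, and on it $|\chi_j|\ge\nu/(2n_j\pi(Z))$. Therefore
$$\mathbb E|\chi_j|^r\ge1-5\gamma_j+c\Gamma\gamma_j\ge1+\gamma_j .$$

Condition on $\theta_{j_0}^1$ and on the counts $L_j$ for $j_0<j\le l$. Jensen's inequality and independence give
$$\mathbb E\big|\langle y,\Phi_{j_0,l}K_{\theta^1_{j_0}}\rangle\big|^r\ge\|y\|_r^r\prod_{j_0<j\le l}(1+\gamma_j)\ge3^{-rm}\exp\big(ck^{1-a}/\log k\big).$$
The last step uses $\|y\|_r\ge\|y\|_1\ge\|y\|^3/\|y\|_4^2\ge3^{-m}$, which follows from Hölder's inequality and (2.2).

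Finally, (5.2), the symmetry of $v_{j_0}^1$ and convexity give
$$\mathbb E\|\phi^l-\phi^\star\|^r\ge c\,n_{j_0}^{-r}\,\mathbb E\|\Phi_{j_0,l}K_{\theta^1_{j_0}}\|^r .$$
Since $m=O(\log k)$, the right-hand side tends to infinity along the chosen values of $k$. □

## A Hermite truncation error of a narrow Gaussian

**Lemma A.1.** *Let $g$ be the density of $\mathcal N(t,\delta^2)$, with $0<\delta^2\le1/3$, and let $f=\sqrt{g/w}$. For an absolute constant $C$ and all $m\ge1$,*
$$\|f-P_mf\|^2\le C\delta^{-3}\exp(t^2-m\delta^2/2).$$

*Proof.* Write $f_i=\langle f,B_i\rangle$. The Hermite generating function and a Gaussian integral give
$$\sum_i\frac{f_iz^i}{\sqrt{i!}}=\int\sqrt{gw}\,e^{z\theta-z^2/2}\,d\theta=c_*\exp(t_*z-\chi z^2/2),$$
where
$$c_*=\int\sqrt{gw}\le1,\qquad t_*=\frac t{1+\delta^2},\qquad\chi=\frac{1-\delta^2}{1+\delta^2}\in\big[\tfrac12,1-\delta^2\big].$$
On the circle $|z|^2=i$, with $x=\operatorname{Re}z$, the exponent has real part
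$$t_*x-\chi x^2+\chi i/2\le t^2/2+(1-\delta^2)i/2 .$$
Cauchy's estimate and $i!\le e\,i^{i+1/2}e^{-i}$ yield $f_i^2\le e\sqrt i\exp(t^2-\delta^2i)$ for $i\ge1$. Sum over $i>m$, and use $\sum_{i\ge1}\sqrt i\,e^{-\delta^2i/2}\le C\delta^{-3}$. □
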